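# A short convergence proof for distributed stochastic gradient descent ascent with gradient tracking

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Qureshi and Khan showed that GT-SGDA, a distributed stochastic method for strongly concave-convex saddle point problems, converges linearly to a neighborhood of the saddle point whose size is set by the gradient noise. Their argument couples six error terms and perturbs a double eigenvalue of the resulting matrix. We give an elementary proof with a single unknown. The centralized step is a contraction in a suitable norm, and the gradient trackers can be eliminated exactly. Consequently, the largest ratio $M$ of the error to the desired bound satisfies $M\le C_0(1+\beta M)$, which bounds $M$ when the step-size $\beta$ is small. The proof allows any fixed ratio between the descent and ascent step-sizes. We also show that the rank hypothesis must be placed on the averaged coupling matrix.**

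*Index Terms*— **Saddle point problems, gradient tracking, stochastic first-order methods, contraction, small-gain arguments**

## I. Introduction and Related Work

A saddle point of $F(\mathbf x,\mathbf y)$ is a pair $(\mathbf x^*,\mathbf y^*)$ in which $\mathbf x^*$ minimizes $F(\cdot,\mathbf y^*)$ and $\mathbf y^*$ maximizes $F(\mathbf x^*,\cdot)$. Suppose that $F$ is an average of costs held by the nodes of a network, and that only noisy gradients are available. The method **GT-SGDA** of Qureshi and Khan [1] lets each node descend in $\mathbf x$ and ascend in $\mathbf y$ along running estimates of the global partial gradients. Their main result [1, Theorem 1] is linear convergence to an error ball, for bilinearly coupled costs that need not be strongly convex in $\mathbf x$.

The proof in [1], the only one we know of, follows the deterministic analysis in [2] and measures the dual error through a conjugate function, as do Du and Hu [3]. It rests on a $6\times6$ system of inequalities for two agreement errors, two optimality gaps, and two tracking errors, whose derivation is omitted in [1]. Stability then comes from the perturbation theory of semi-simple eigenvalues.

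Two other lines of work supply our ingredients. For centralized problems, Qu and Li [4] used a quadratic Lyapunov function with a cross term, and Dirren et al. [5, Appendix D.1] showed that gradient descent ascent is a contraction in a weighted norm. Lemma 1 below is their result with two step-sizes, and we prove it in full.

For distributed minimization, gradient tracking has been analyzed through three coupled errors [6], through a weighted Lyapunov function with a rescaled tracker [7], and through a small-gain loop of four sequences [8]. Our weighted maximum over a finite horizon is taken from Nedić, Olshevsky, and Shi [8], who also note that the tracker can be eliminated from the recursion. Kernels of the form $sW^s$, which we use in Lemma 2, appear in [9].

Our contribution is a shorter route through these ideas: (i) we solve for the iterates in closed form, so that, unlike in [1], [6]–[8], no tracking error has to be estimated; (ii) we work with root-mean-square norms, so that after Lemma 1 the estimates use only the triangle inequality and Lipschitz bounds; (iii) we close the argument with one scalar inequality. Conjugate functions, error matrices, network-adapted norms, and conditional expectations are not needed to prove the theorem.

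Section II states the problem, and Section III gives two examples that motivate the hypotheses and the proof. Section IV recalls the algorithm, Section V states and proves the theorem, and Section VII concludes after a short discussion in Section VI.

**Basic notation:** We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a random vector, $\|\mathbf u\|:=(\mathbb E|\mathbf u|^2)^{1/2}$. The *stack* $U$ of $\mathbf u_1,\dots,\mathbf u_n$ is the matrix with these rows, and we set

$$\overline{\mathbf u}:=\frac1n\sum_i\mathbf u_i,\qquad \|U\|:=\Big(\frac1n\sum_i\mathbb E|\mathbf u_i|^2\Big)^{1/2}.$$

Then $\|\overline{\mathbf u}\|\le\|U\|$, and $\|AUB\|\le|A|\,|B|\,\|U\|$ for deterministic square matrices $A,B$.

## II. Problem Formulation

Node $i\in\{1,\dots,n\}$ holds $f_i(\mathbf x,\mathbf y):=g_i(\mathbf x)+\langle\mathbf y,P_i\mathbf x\rangle-h_i(\mathbf y)$. With $G,H,\overline P$ denoting the averages of the $g_i,h_i,P_i$, the network solves

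$$\mathbf P:\quad\min_{\mathbf x\in\mathbb R^{p_x}}\max_{\mathbf y\in\mathbb R^{p_y}}F(\mathbf x,\mathbf y):=G(\mathbf x)+\langle\mathbf y,\overline P\mathbf x\rangle-H(\mathbf y).$$

**Assumption 1.** *The weight matrix $W=\{w_{ir}\}$ of the network is primitive and doubly stochastic.*

**Assumption 2.** *Every $g_i$ and $h_i$ is $L$-smooth, $G$ is convex, $H$ is $\mu$-strongly convex, and $\overline P$ has full column rank.*

**Assumption 3.** *Given a query point, the oracle at each node returns unbiased estimates of the two local partial gradients, each with mean-square error at most $\sigma^2$.*

These are the assumptions used in [1], with one necessary correction. There the rank condition is printed for each $P_i$, and Section III-A shows that the theorem is false in that form. We place it on $\overline P$, as the same authors do in [2, Assumption 3], and require nothing of the individual ranks.

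Let $\sigma_m>0$ be the least singular value of $\overline P$, and put $\sigma_M:=\max_i|P_i|$ and $\ell:=L+\sigma_M$. Then $\mu,\sigma_m,|\overline P|\le\ell$.

Let $W^\infty:=\frac1n\mathbf 1\mathbf 1^\top$. By the Perron–Frobenius theorem, $W-W^\infty$ has spectral radius $\lambda<1$. Since $W^s-W^\infty=(W-W^\infty)^s$ for $s\ge1$, Gelfand's formula [10] gives $|W^s-W^\infty|^{1/s}\to\lambda$. Hence, with $\theta:=(1+\lambda)/2$,

$$N:=\sum_{s\ge0}(s+1)\,\theta^{-s}\,|W^s-W^\infty|<\infty.\tag{1}$$

## III. Motivation

### A. The rank condition

Take $n=2$, scalar variables, $P_1=1$, $P_2=-1$, and $h_i(y)=y^2/2$. Each $P_i$ has full rank, but $\overline P=0$. If $g_i(x)=x$, then $F$ has no saddle point.

Assuming that a unique saddle point exists does not help. Let $g_i'(x)=x^3/(1+x^2)$, so that $0\le g_i''\le2$ and the origin is the only saddle point. Run the algorithm of Section IV with $\sigma=0$, $W=W^\infty$, a descent step-size $\alpha\in(0,1)$, and a common starting point with $x^0\ne0$. Both nodes follow

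$$x^{k+1}=x^k\Big(1-\frac{\alpha (x^k)^2}{1+(x^k)^2}\Big).$$

Thus $x^k\to0$ and $x^{k+1}/x^k\to1$, so convergence is sublinear even without noise.

### B. The choice of norm

For $F(x,y)=xy-y^2/2$, a descent ascent step with ascent step-size $\beta$ sends $(1,0)$ to $(1,\beta)$. This moves away from the saddle point in every diagonally weighted Euclidean norm. However, it decreases $x^2+y^2-2\varepsilon xy$ when $\beta<2\varepsilon$. This is the reason for the cross term in Lemma 1.

## IV. Algorithm development

We treat descent and ascent together by writing $\mathbf z=(\mathbf x,\mathbf y)$, $D:=\operatorname{diag}(\alpha I_{p_x},\beta I_{p_y})$, and

$$T(\mathbf z):=\big(\nabla G(\mathbf x)+\overline P^\top\mathbf y,\ \nabla H(\mathbf y)-\overline P\mathbf x\big).$$

Since $F$ is convex in $\mathbf x$ and concave in $\mathbf y$, its saddle points are exactly the zeros of $T$. At iteration $k$, node $i$ receives $\mathbf s_i^k=T_i^k(\mathbf z_i^k)+\boldsymbol\xi_i^k$, where $\boldsymbol\xi_i^k$ is the oracle error and

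$$T_i^k(\mathbf z):=\big(\nabla g_i(\mathbf x)+(P_i^k)^\top\mathbf y,\ \nabla h_i(\mathbf y)-P_i^k\mathbf x\big).$$

The two trackers $\mathbf q_i^k,\mathbf r_i^k$ of [1] form one vector $\mathbf v_i^k:=(\mathbf q_i^k,-\mathbf r_i^k)$.

> **Algorithm 1** **GT-SGDA** [1] at node $i$
>
> **Require:** $\alpha,\beta>0$, $\ \mathbf z_i^0$, $\ P_i^0=P_i$, $\ \mathbf v_i^0=T_i^0(\mathbf z_i^0)$
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. $P_i^{k+1}\leftarrow\sum_r w_{ir}P_r^k$
> 2. $\mathbf z_i^{k+1}\leftarrow\sum_r w_{ir}(\mathbf z_r^k-D\mathbf v_r^k)$
> 3. $\mathbf v_i^{k+1}\leftarrow\sum_r w_{ir}(\mathbf v_r^k+\mathbf s_r^{k+1}-\mathbf s_r^k)$

The listing in [1] does not specify whether the gradients use $P_i^k$ or $P_i$. We therefore also cover the variant that skips Step 1 and keeps $P_i^k=P_i$. We likewise allow the *sampled initialization* $\mathbf v_i^0=\mathbf s_i^0$.

In every case, $|P_i^k|\le\sigma_M$ and $\frac1n\sum_iP_i^k=\overline P$, so

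$$\text{each }T_i^k\text{ is }\ell\text{-Lipschitz},\qquad \frac1n\sum_iT_i^k=T.\tag{2}$$

In terms of stacks, and with $\Delta^k:=S^{k+1}-S^k$, the iteration reads

$$Z^{k+1}=W(Z^k-V^kD),\qquad V^{k+1}=W(V^k+\Delta^k).\tag{3}$$

Assumption 3 gives $\|\boldsymbol\xi_i^k\|\le\sqrt2\sigma$. Let $\overline\sigma\le\sqrt2\sigma$ be a bound on all $\|\overline{\boldsymbol\xi}^k\|$. The choice $\overline\sigma=\sqrt2\sigma$ is always valid, and $\overline\sigma=\sqrt{2/n}\,\sigma$ is valid when different nodes have uncorrelated errors.

## V. Main results and convergence analysis

**Theorem 1.** *Under Assumptions 1–3, Problem $\mathbf P$ has a unique saddle point $\mathbf z^*$. For every $\kappa\ge1$, there are $\beta_0,c,C>0$ with $c\beta_0<1$, depending only on $\kappa,\mu,L,\sigma_m,\sigma_M$, and $W$, such that the following holds. If $0<\beta\le\beta_0$ and $\beta/\kappa\le\alpha\le\kappa\beta$, then the iterates of **GT-SGDA** satisfy*

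$$\Big(\frac1n\sum_{i=1}^n\mathbb E|\mathbf z_i^k-\mathbf z^*|^2\Big)^{1/2}\le C\Big[R\,(1-c\beta)^k+\overline\sigma+\beta\sigma\Big],\qquad k\ge0,\tag{4}$$

*where $R>0$ is any finite upper bound on $\|Z^0\|+\|V^0\|+|\mathbf z^*|$. In particular, the mean-square error converges linearly to a level $O(\sigma^2)$.*

The step-sizes in [1] satisfy $\beta/\gamma\le\alpha\le\beta\mu^2/(6\Gamma\sigma_M^2)$, for fixed constants $\gamma,\Gamma$ and small $\beta$. Theorem 1 includes this range by taking $\kappa$ large. It also includes $\alpha=\beta$.

From now on, we fix $\kappa$ and assume $\beta/\kappa\le\alpha\le\kappa\beta$, so that $|D|\le\kappa\beta$. The symbol $\lesssim$ denotes an inequality up to a factor that depends only on $\kappa,\mu,L,\sigma_m,\sigma_M$, and $W$. We write $Z^*$ for the stack of $n$ copies of $\mathbf z^*$.

The first lemma concerns the centralized step $\Phi(\mathbf z):=\mathbf z-DT(\mathbf z)$.

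**Lemma 1** (cf. [5]). *Let $\varepsilon:=\mu\sigma_m^2/(4\kappa^2\ell^4)$, $c:=\varepsilon\sigma_m^2/(16\kappa)$, and*

$$|\mathbf z|_*^2:=\tfrac\beta\alpha|\mathbf x|^2+|\mathbf y|^2-2\varepsilon\langle\mathbf y,\overline P\mathbf x\rangle.$$

*Then $\frac1{2\kappa}|\mathbf z|^2\le|\mathbf z|_*^2\le2\kappa|\mathbf z|^2$. If $\beta\le4c/(\kappa\ell)^2$, then $\Phi$ is a contraction in $|\cdot|_*$ with factor $1-2c\beta$.*

*Proof.* The norm bounds hold because the cross term has modulus at most $\varepsilon\ell|\mathbf z|^2\le|\mathbf z|^2/(2\kappa)$. Let $\langle\cdot,\cdot\rangle_*$ be the associated inner product.

Take two points with difference $\mathbf d=(\mathbf x,\mathbf y)$. Let $\mathbf a$ and $\mathbf b$ be the corresponding differences of $\nabla G$ and $\nabla H$. The difference of $T$ is then

$$\mathbf t=(\mathbf t_x,\mathbf t_y)=(\mathbf a+\overline P^\top\mathbf y,\ \mathbf b-\overline P\mathbf x),$$

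and $|\mathbf t|\le\ell|\mathbf d|$, $|\mathbf b|\le\ell|\mathbf y|$. The coupling terms cancel in $\langle\mathbf x,\mathbf t_x\rangle+\langle\mathbf y,\mathbf t_y\rangle$, so Assumption 2 gives

$$\begin{aligned}
\tfrac1\beta\langle\mathbf d,D\mathbf t\rangle_*
&=\langle\mathbf x,\mathbf a\rangle+\langle\mathbf y,\mathbf b\rangle+\varepsilon|\overline P\mathbf x|^2-\varepsilon\langle\mathbf b,\overline P\mathbf x\rangle-\varepsilon\tfrac\alpha\beta\langle\mathbf y,\overline P\mathbf t_x\rangle\\
&\ge\mu|\mathbf y|^2+\varepsilon\sigma_m^2|\mathbf x|^2-2\varepsilon\kappa\ell^2|\mathbf y||\mathbf d|\\
&\ge\tfrac12\varepsilon\sigma_m^2|\mathbf d|^2=8\kappa c|\mathbf d|^2.
\end{aligned}$$

The last inequality uses Young's inequality $2\varepsilon\kappa\ell^2|\mathbf y||\mathbf d|\le\frac\mu2|\mathbf y|^2+\frac12\varepsilon\sigma_m^2|\mathbf d|^2$ and the bound $\varepsilon\sigma_m^2\le\mu/2$. Expanding the square, we obtain

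$$|\mathbf d-D\mathbf t|_*^2\le|\mathbf d|_*^2-(16\kappa c\beta-2\kappa^3\ell^2\beta^2)|\mathbf d|^2\le(1-4c\beta)|\mathbf d|_*^2.$$

Taking square roots completes the proof. □

The second lemma says that an error bound on the iterates enters their disagreement only with a factor $\beta$.

**Lemma 2.** *Let $\kappa\beta\le1$ and $\omega_k:=R\rho^k+\nu$, where $\theta\le\rho\le1$ and $\nu\ge\beta\sigma$. If $\|Z^k-Z^*\|\le M\omega_k$ for all $k\le K$, then*

$$\|Z^k-W^\infty Z^k\|\lesssim(1+\beta M)\,\omega_k\qquad\text{for all }k\le K.$$

*Proof.* Unrolling (3) gives

$$Z^k=W^kZ^0-\sum_{l<k}W^{k-l}V^lD,\qquad V^l=W^lV^0+\sum_{j<l}W^{l-j}\Delta^j.$$

When we substitute the second formula into the first, the term $W^{k-j}\Delta^jD$ occurs once for each $l$ with $j<l<k$. Thus

$$Z^k=W^k(Z^0-kV^0D)-\sum_{s=1}^k(s-1)\,W^s\Delta^{k-s}D.\tag{5}$$

To bound $\Delta^j$, we compare each local gradient with its value at $\mathbf z^*$. The stack of the vectors $T_i^{j+1}(\mathbf z^*)-T_i^j(\mathbf z^*)$ vanishes if Step 1 is skipped. Otherwise it equals $(W^{j+1}-W^j)B$, where $B$ has rows $(P_i^\top\mathbf y^*,-P_i\mathbf x^*)$, and by (1) its norm is at most $2N\sigma_MR\theta^j$. Hence, by (2),

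$$\|\Delta^j\|\lesssim\|Z^{j+1}-Z^*\|+\|Z^j-Z^*\|+\sigma+R\theta^j,\tag{6}$$

and so $\beta\|\Delta^j\|\lesssim(1+\beta M)\omega_j$ for $j<K$.

Multiplying (5) by $I-W^\infty$ replaces each $W^s$ with $W^s-W^\infty$. Therefore

$$\|Z^k-W^\infty Z^k\|\lesssim(k+1)|W^k-W^\infty|\,R+(1+\beta M)\sum_{s=1}^ks\,|W^s-W^\infty|\,\omega_{k-s}.$$

Since $R\le\theta^{-k}\omega_k$ and $\omega_{k-s}\le\theta^{-s}\omega_k$, the claim follows from (1). □

***Proof of Theorem 1:*** Let $\beta$ be small enough that Lemma 1 applies, $\kappa\beta\le1$, and $\rho:=1-c\beta\ge\theta$. By Banach's fixed-point theorem, $\Phi$ has a unique fixed point $\mathbf z^*$. This is the unique zero of $T$, and hence the unique saddle point.

Fix a horizon $K$ and define

$$\omega_k:=R\rho^k+\overline\sigma+\beta\sigma,\qquad M:=\max_{k\le K}\frac{\|Z^k-Z^*\|}{\omega_k}.$$

The number $M$ is finite, because Lipschitz maps and square-integrable errors produce square-integrable iterates.

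Since $W$ preserves averages, (3) shows that $\overline{\mathbf v}^k-\overline{\mathbf s}^k$ does not depend on $k$. Its value $\boldsymbol\delta$ is $-\overline{\boldsymbol\xi}^0$ in Algorithm 1, and $\mathbf 0$ under the sampled initialization. By (2), the network average therefore takes a perturbed centralized step:

$$\overline{\mathbf z}^{k+1}=\Phi(\overline{\mathbf z}^k)-D\big(\boldsymbol\eta^k+\overline{\boldsymbol\xi}^k+\boldsymbol\delta\big),\qquad
\boldsymbol\eta^k:=\frac1n\sum_i\big[T_i^k(\mathbf z_i^k)-T_i^k(\overline{\mathbf z}^k)\big].\tag{7}$$

For $k\le K$, Lemma 2 gives $\|\boldsymbol\eta^k\|\le\ell\|Z^k-W^\infty Z^k\|\lesssim(1+\beta M)\omega_k$. Also, $\|\overline{\boldsymbol\xi}^k+\boldsymbol\delta\|\le2\overline\sigma\le2\omega_k$. Put $e_k:=(\mathbb E|\overline{\mathbf z}^k-\mathbf z^*|_*^2)^{1/2}$, and note that $e_0\lesssim\omega_0$. By Lemma 1 and the triangle inequality, there is a number $A\lesssim1+\beta M$ such that

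$$e_0\le A\omega_0,\qquad e_{k+1}\le(1-2c\beta)\,e_k+c\beta A\omega_k\quad(k<K).$$

If $e_k\le A\omega_k$, then $e_{k+1}\le\rho A\omega_k\le A\omega_{k+1}$. By induction, $e_k\le A\omega_k$ for all $k\le K$. Using Lemma 2 once more,

$$\|Z^k-Z^*\|\le\|Z^k-W^\infty Z^k\|+\sqrt{2\kappa}\,e_k\lesssim(1+\beta M)\,\omega_k.$$

Dividing by $\omega_k$ and maximizing over $k\le K$ yields

$$M\le C_0\,(1+\beta M),$$

where $C_0$ does not depend on $K$, $\alpha$, or $\beta$. If in addition $\beta\le1/(2C_0)$, then $M\le2C_0$. Since $K$ is arbitrary, (4) holds with $C=2C_0$. □

## VI. Discussion

Theorem 1 is now proved. We record three further consequences of the argument.

**The six errors of [1]:** The agreement errors and the primal gap are bounded directly by (4). So is the dual gap, since the conjugate $H^*$ has a $1/\mu$-Lipschitz gradient and $\mathbf y^*=\nabla H^*(\overline P\mathbf x^*)$:

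$$|\overline{\mathbf y}^k-\nabla H^*(\overline P\overline{\mathbf x}^k)|\le|\overline{\mathbf y}^k-\mathbf y^*|+\tfrac{\sigma_M}\mu|\overline{\mathbf x}^k-\mathbf x^*|.$$

For the tracking errors, (4) and (6) give $\|\Delta^j\|\lesssim R\rho^j+\sigma$. The unrolled formula for $V^k$ and (1) then give $\|V^k-W^\infty V^k\|\lesssim R\rho^k+\sigma$.

**Communication:** Theorem 1 holds without Step 1, so the nodes need not exchange their coupling matrices. When $\sigma=0$, convergence is then linear and exact even if the $P_i$ differ. Compare [2, Theorems 2–4], where exact convergence without this step is obtained for identical $P_i$ or for quadratic costs.

**A ball that shrinks with the step-size:** The proof above never uses unbiasedness. Using it in one place gives a smaller ball.

**Corollary 1.** *Suppose that $\mathbf v_i^0=\mathbf s_i^0$, and that each $\boldsymbol\xi_i^k$ has mean zero conditionally on $Z^0$ and all oracle answers before iteration $k$. Then Theorem 1 holds with $\sqrt\beta\,\overline\sigma$ in place of $\overline\sigma$.*

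*Proof.* Repeat the proof with $\omega_k:=R\rho^k+\sqrt\beta\,\overline\sigma+\beta\sigma$. Now $\boldsymbol\delta=\mathbf 0$, and $D\overline{\boldsymbol\xi}^k$ is orthogonal in mean square to the other terms of (7), which are determined by the past. Moreover, $\mathbb E|D\overline{\boldsymbol\xi}^k|_*^2\lesssim\beta^2\overline\sigma^2\le\beta\omega_k^2$. We can thus choose $A\lesssim1+\beta M$ so that $e_0\le A\omega_0$ and

$$e_{k+1}^2\le\big[(1-2c\beta)e_k+\tfrac12c\beta A\omega_k\big]^2+\tfrac14c\beta A^2\omega_k^2\quad(k<K).$$

Since $c\beta\le1-\theta\le\frac12$, we have $(1-\frac32c\beta)^2+\frac14c\beta\le\rho^2$. Hence $e_k\le A\omega_k$ again implies $e_{k+1}\le A\omega_{k+1}$, and the rest of the proof is unchanged. □

If the errors are also uncorrelated across nodes, the limiting mean-square error is $O(\beta\sigma^2/n+\beta^2\sigma^2)$, with constants as in Theorem 1.

## VII. Conclusion

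The linear convergence of **GT-SGDA** to a noise ball follows from two facts: the centralized step is a contraction, and the network feeds the error back with a gain of order $\beta$. Formula (5) exhibits this gain directly and reduces the analysis to one scalar inequality. The same proof covers any fixed ratio of the step-sizes, with or without consensus on the coupling matrices.

## References

[1] M. I. Qureshi and U. A. Khan, "A distributed stochastic first-order method for strongly concave-convex saddle point problems," in *62nd IEEE Conference on Decision and Control*, 2023, doi: 10.1109/CDC49753.2023.10383508.

[2] M. I. Qureshi and U. A. Khan, "Distributed saddle point problems for strongly concave-convex functions," 2022, arXiv:2202.05812.

[3] S. S. Du and W. Hu, "Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity," in *AISTATS*, 2019, arXiv:1802.01504.

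[4] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, no. 1, 2019, arXiv:1803.01825.

[5] C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros, and F. Dörfler, "Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach," in *AISTATS*, 2025, arXiv:2410.14592.

[6] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," *Mathematical Programming*, vol. 187, pp. 409–457, 2021.

[7] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," 2026, arXiv:2608.16271.

[8] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM Journal on Optimization*, vol. 27, no. 4, 2017, arXiv:1607.03218.

[9] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," in *Advances in Neural Information Processing Systems*, vol. 34, 2021.

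[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1985.
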